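# How Many Gram Matrices Does a Composite Initialization Need? The Real Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite initialization method for phase retrieval forms the Gram matrices of two groups of measuring vectors and takes an eigenvector of a weighted difference. We ask how accurate an arbitrary estimator can be when it is given the Gram matrices of $k$ disjoint groups chosen from the magnitudes. We treat noiseless real Gaussian measurements of a unit signal in $\mathbb R^n$, with oversampling rate $m/n\to\delta$. When $\limsup k/n\le\kappa<1$, we place the best squared correlation between the extreme maximizers of a scalar potential and deduce an explicit upper bound. In particular, $o(n)$ Gram matrices cannot asymptotically beat the optimal spectral method, however they are combined. For $\delta>1/2$, the bound is attained to first order as $\kappa\to0$ by isolating the largest measurements and pooling the others. For fixed $\kappa\in(0,1)$ and $\delta\to\infty$, the least squared sine of the angle to the signal is asymptotic to $2(1-\kappa)^2/(\pi\delta^2)$. The estimators used for $\kappa>0$ are not claimed to be efficiently computable.

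**Keywords:** phase retrieval; spectral method; Gram matrix; Bayes-optimal estimation

## 1. Introduction

Real phase retrieval asks for a signal $x\in\mathbb R^n$ given

$$b_i=|\langle a_i,x\rangle|,\qquad i=1,\dots,m. \tag{1}$$

Throughout, $\|x\|=1$, the $a_i$ are independent $\mathcal N(0,I)$ vectors, and $m/n\to\delta\in(0,\infty)$. Non-convex solvers for (1) are usually started from a spectral estimate. We measure the quality of a unit estimate $\hat x$ by its *overlap* $\langle\hat x,x\rangle^2$.

### 1.1. Prior Art

The null vector method [1] uses the Gram matrix of the vectors with the smallest magnitudes $b_i$. The maximal correlation method [2] uses those with the largest. Luo, Lin and Wang [3] proposed a composite method that subtracts a multiple of the second matrix from the first.

Each of these methods takes an extreme eigenvector of one weighted sum of the matrices $a_ia_i^{\mathrm T}$. For weights $\mathcal T(b_i)$, the limiting overlap was found by Lu and Li [4] and by Mondelli and Montanari [5]. Luo, Alghamdi and Lu [6] optimized it over $\mathcal T$. With $Z\sim\mathcal N(0,1)$, put

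$$f_\beta(h)=\frac{(h-1)^2}{1+\beta h},\qquad \Psi_*(\beta)=\delta\,\mathbb E f_\beta(Z^2). \tag{2}$$

For $\delta>1/2$, their optimum is $\rho_*=\beta_*/(1+\beta_*)$, where $\Psi_*(\beta_*)=1$. Otherwise $\rho_*=0$. Later work constructs spectral methods for other designs [7] and for several signals [8]. The bound in [6] concerns one eigenvector of one matrix, so it leaves open what other uses of several matrices can achieve.

When every $a_i$ is available, the Bayes-optimal error is described by the replica formula of Barbier et al. [9]; see also [10]. These results concern channels acting on one measurement at a time, and the theorem in [9] assumes Gaussian noise or discrete outputs. Recovery from exact quadratic forms of higher rank has been studied with regard to uniqueness and algorithms [11–13].

### 1.2. This Work

We allow $k$ Gram matrices and an arbitrary way of combining them. Our main result, Theorem 2, shows that if $\limsup k/n\le\kappa\in(0,1)$, then the limiting expected overlap is at most the solution $q$ of

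$$\Psi_*\Big(\frac q{1-q}\Big)+\frac{\kappa}{q^2}=1. \tag{3}$$

For $k=o(n)$ the bound is $\rho_*$. Thus the curve of [6] is an information-theoretic limit for every method based on sublinearly many Gram matrices.

An explicit grouping attains (3) to first order as $\kappa\to0$ with $\delta>1/2$. The same grouping attains its leading error term as $\delta\to\infty$. Both statements follow from a variational formula for arbitrary groupings with $\limsup k/n<1$, given in Theorem 1.

For a smoothed version of the problem, we follow the adaptive interpolation method of [9,14]. Two further estimates are needed. The first bounds the contribution of a group independently of its size and produces the term $\kappa/q^2$. The second removes the smoothing uniformly in $n$. This second step requires the restriction on $k$, since $n$ exact Gram matrices determine the signal.

### 1.3. Article Organization and Notations

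We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The symbol $\xi$ denotes an independent standard Gaussian vector, and $C$ denotes constants independent of $n$. Whenever $q$ and $\beta$ occur together, $\beta=q/(1-q)$.

Section 2 formulates the problem and gives the grouping. Section 3 contains the analysis, with two proofs deferred to the appendices. Section 4 compares the results with spectral initializations.

## 2. The Formulation of the Composite Estimation Problem

Let $x$ be uniform on the unit sphere. Then $b=(b_i)$ is independent of $x$, and we condition on it. We assume throughout that $b$ is *typical*: its entries are positive, and

$$\frac1m\sum_i\varphi(b_i^2)\to\mathbb E\varphi(Z^2)$$

for every continuous $\varphi$ of at most linear growth. An i.i.d. sequence with the law of $|Z|$ is almost surely typical.

A *grouping* is a family of disjoint nonempty sets $\mathcal I_1,\dots,\mathcal I_k\subset\{1,\dots,m\}$, chosen as a function of $b$. It need not cover all indices. Define

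$$M_j=\sum_{i\in\mathcal I_j}a_ia_i^{\mathrm T},\qquad r_j=|\mathcal I_j|,\qquad s_j=\sum_{i\in\mathcal I_j}b_i^2,\qquad h_j=\frac{s_j}{r_j}.$$

We study

$$\rho_n=\sup_{\hat x}\ \mathbb E\big[\langle\hat x,x\rangle^2\mid b\big], \tag{4}$$

where $\hat x$ ranges over all measurable unit-vector functions of $(b,M_1,\dots,M_k)$. A leading eigenvector of $\mathbb E[xx^{\mathrm T}\mid b,M_1,\dots,M_k]$ attains the supremum, and randomization does not help.

This class includes every method that uses only $b$ and spectral matrices whose weights are constant on the groups and zero elsewhere. Some restriction on the weights is necessary. For a block of at most $n$ measurements with distinct $b_i$, simultaneous diagonalization of $\sum a_ia_i^{\mathrm T}$ and $\sum b_ia_ia_i^{\mathrm T}$ recovers each $a_ia_i^{\mathrm T}$. A bounded number of matrices with unrestricted weights can therefore encode the whole problem.

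**Algorithm 1: The isolate-and-pool grouping.**

**Input:** The measurements and a budget $0<\kappa<\min(1,\delta)$.

1. Sort the magnitudes.
2. Give each of the $\lfloor\kappa n\rfloor$ largest measurements its own group.
3. Divide the rest into consecutive groups of size $\lceil\sqrt n\rceil$, allowing one smaller group.

**Output:** The $\kappa n+O(\sqrt n)$ Gram matrices.

## 3. Theoretical Analysis

Stack the vectors of group $j$ as the rows of a matrix, and multiply it on the left by an independent Haar orthogonal matrix. The result has the form

$$A_j=z_jx^{\mathrm T}+G_j(I-xx^{\mathrm T}). \tag{5}$$

Here $z_j$ is uniform on the sphere of radius $\sqrt{s_j}$ in $\mathbb R^{r_j}$, the matrix $G_j$ is standard Gaussian, and $x$ and all the $z_j,G_j$ are independent. Let $A,z,G$ denote the stacked arrays.

We have $A_j^{\mathrm T}A_j=M_j$, and the law of $A$ given the Gram matrices does not depend on $x$. Hence $\rho_n$ is the best overlap obtainable from $A$. The number of rows of $A$ and the value of $\|z\|^2$ are both at most $Cn$.

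Section 3.1 analyzes a single group and introduces the potential. Section 3.2 computes the free energy of a smoothed version of (5), and Section 3.3 removes the smoothing. Section 3.4 passes from the free energy to the overlap. Section 3.5 optimizes over groupings.

### 3.1. Analysis of Each Group

Let $\theta$ be uniform on the sphere of radius $\sqrt\gamma$ in $\mathbb R^r$. Set

$$e_r(\gamma)=\mathbb E\big\|\theta-\mathbb E[\theta\mid\theta+\xi]\big\|^2,\qquad \vartheta_r(\gamma)=\frac{r\gamma}{r+\gamma}-e_r(\gamma).$$

**Lemma 1.** *For all $r\ge1$ and $\gamma>0$, we have $0\le\vartheta_r(\gamma)\le1$. Moreover, $\vartheta_1(\gamma)\ge1-6/\gamma$.*

**Proof.** The best linear estimator has error $r\gamma/(r+\gamma)$, so $\vartheta_r\ge0$. The bound $\vartheta_1\le1$ is immediate.

For $r\ge2$ we use the van Trees argument [15] on the sphere. Let $P_\theta$ be the projection onto $\theta^\perp$. For a fixed vector $v$, the tangent field $P_\theta v$ has divergence $-(r-1)\langle v,\theta\rangle/\gamma$. Integrate by parts with the observation held fixed. For the posterior mean $\hat\theta$, this gives

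$$\mathbb E\Big\langle\hat\theta-\theta,\ P_\theta\xi-\frac{r-1}{\gamma}\theta\Big\rangle=r-1.$$

The second vector has mean squared norm $r-1+(r-1)^2/\gamma$. By the Cauchy–Schwarz inequality,

$$e_r(\gamma)\ge\frac{(r-1)\gamma}{r-1+\gamma}.$$

The map $r\mapsto r\gamma/(r+\gamma)$ is 1-Lipschitz, so $\vartheta_r\le1$.

For $r=1$, guessing the sign of $\theta$ gives $e_1(\gamma)\le2\gamma e^{-\gamma/2}\le5/\gamma$. Therefore $1-\vartheta_1=(1+\gamma)^{-1}+e_1\le6/\gamma$. $\square$

Define

$$\Psi_n(\beta)=\frac1n\sum_jr_jf_\beta(h_j),\qquad \Theta_n(\beta)=\frac1n\sum_j\vartheta_{r_j}(\beta s_j).$$

For $\beta>0$, the function $f_\beta$ is nonnegative, convex and of linear growth. Jensen's inequality and Lemma 1 give

$$\limsup_n\Psi_n(\beta)\le\Psi_*(\beta),\qquad 0\le\Theta_n(\beta)\le k/n. \tag{6}$$

For $0\le q<1$, let $n\Lambda_n(q)$ be the relative entropy of the law of $\sqrt q\,z+\sqrt{1-q}\,\xi$ with respect to the standard Gaussian law. The *potential* is

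$$\Phi_n(q)=\Lambda_n(q)+\tfrac12\big(q+\log(1-q)\big).$$

**Lemma 2.** *We have $\Phi_n(0)=0$ and, for $0<q<1$,*

$$2\Phi_n'(q)=\beta\Big(\Psi_n(\beta)+\frac{\Theta_n(\beta)}{q^2}-1\Big). \tag{7}$$

**Proof.** The chain rule for relative entropy gives

$$n\Lambda_n(q)=\sum_j\Big[\tfrac12\big(qs_j-r_jq-r_j\log(1-q)\big)-I\big(z_j;\sqrt\beta z_j+\xi\big)\Big].$$

By the I-MMSE identity [16], the $\beta$-derivative of the mutual information is $e_{r_j}(\beta s_j)/(2\beta)$. Also $d\beta/dq=(1+\beta)^2$. Group $j$ therefore contributes

$$r_j\Big[h_j+\beta-\frac{(1+\beta)^2h_j}{1+\beta h_j}\Big]+\frac{(1+\beta)^2}{\beta}\vartheta_{r_j}(\beta s_j)$$

to $2n\Lambda_n'$. The bracket equals $\beta f_\beta(h_j)$, and $(1+\beta)^2/\beta=\beta/q^2$. Finally, $q+\log(1-q)$ has derivative $-\beta$. $\square$

### 3.2. The Smoothed Model

Under a reference measure, let $B_t,V_Q,Y_R$ be independent standard Brownian motions with the shapes of $A,z,x$, respectively. For $\Delta=1-t-Q>0$, set

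$$\ell=\frac{\varphi_\Delta(z-B_tx-V_Q)}{\varphi_1(z)}\exp\Big(\sqrt n\langle Y_R,x\rangle-\frac{nR}2\Big),$$

where $\varphi_\Delta$ is the $\mathcal N(0,\Delta I)$ density. This is a mean-one martingale in each parameter. We take it as the density of the observations given $(x,z)$.

When $Q=0$, the process $B$ becomes a Brownian bridge ending at $B_1=A$. In law,

$$B_t=tA+\sqrt{t(1-t)}\,G', \tag{8}$$

with $G'$ an independent standard Gaussian matrix. We also allow $(t,Q)=(1,0)$, where the observations are $(A,Y_R)$.

Let $L$ be the average of $\ell$ over the prior of $(x,z)$, and let $\mathbb E_*$ denote posterior expectation. Define the free energy and the residual by

$$F_n(t,Q,R)=\frac1n\mathbb E\log L,\qquad u=\frac{z-B_tx-V_Q}{\Delta\sqrt n}.$$

Put $\mu=\mathbb E_*x$, $\bar u=\mathbb E_*u$ and $\bar q=\mathbb E\|\mu\|^2$. Let $\Gamma$ be the posterior covariance of $x$. The gradients of $n^{-1/2}\log L$ in the three observations are

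$$D_t=\mathbb E_*[ux^{\mathrm T}],\qquad D_Q=\bar u,\qquad D_R=\mu.$$

The following estimates are of the kind used in stochastic localization [17].

**Lemma 3.** *On any region where $R$ is bounded and $\Delta$ is bounded away from zero, the following hold for $a\in\{t,Q,R\}$.*

*(a) $D_a$ is a martingale in each parameter. The derivative $\partial_aF_n=\frac12\mathbb E\|D_a\|^2$ is at most $C$ and is nondecreasing in each parameter.*

*(b) For an increment $\varepsilon>0$ of the parameter $a$ within the region,*

$$\mathbb E\big|\|D_a\|^2-\mathbb E\|D_a\|^2\big|\le\frac C{\varepsilon\sqrt n}+C\sqrt{\partial_aF_n(a+\varepsilon)-\partial_aF_n(a)}.$$

*(c) $\mathbb E\|D_t-\bar u\mu^{\mathrm T}\|^2\le C(\mathbb E\|\Gamma\|^2)^{1/2}$.*

*Moreover, for every admissible $(t,Q)$, including $(1,0)$,*

$$\int_0^\infty\mathbb E\|\Gamma\|^2\,dR\le\frac1n. \tag{9}$$

**Proof.** Given $(x,z)$, the vector $\sqrt n\,u$ has law $\mathcal N(z,(\Delta^{-1}-1)I)$. Thus $\mathbb E\|u\|^4\le C$.

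The quantity $\sqrt nLD_a$ is a gradient of $L$, so it is a martingale under the reference measure. Hence $D_a$ is a martingale under the true measure. The Itô and Girsanov formulas give

$$d\log L=\frac n2\|D_a\|^2da+\sqrt n\langle D_a,dW_a\rangle, \tag{10}$$

where $W$ is the innovation Brownian motion. This proves (a).

By rotational invariance, the conditional law of $\log L$ given $(x,z)$ does not depend on $(x,z)$. Conditionally, the observations are Gaussian with covariance of bounded operator norm. The Gaussian Poincaré inequality yields $\operatorname{Var}(\log L)\le Cn$.

By (10), the average of $\|D_a\|^2$ over a parameter interval of length $\varepsilon$ has variance at most $C/(n\varepsilon^2)$. The mean squared increment of $D_a$ within that interval is at most $2[\partial_aF_n(a+\varepsilon)-\partial_aF_n(a)]$. Comparing $\|D_a\|^2$ with its average by Cauchy–Schwarz proves (b).

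Part (c) follows from $\|D_t-\bar u\mu^{\mathrm T}\|^2\le\|\Gamma\|_{\rm op}\mathbb E_*\|u\|^2$. Finally, $d\mu=\sqrt n\,\Gamma\,dW_R$, so $\partial_R\bar q=n\mathbb E\|\Gamma\|^2$. Since $0\le\bar q\le1$, this gives (9). $\square$

**Lemma 4.** *For fixed $0\le t<1$ and $R\ge0$,*

$$F_n(t,0,R)=\sup_{0\le q<1}\Big\{\Lambda_n(tq)+\frac{Rq+q+\log(1-q)}2\Big\}+o(1). \tag{11}$$

The proof is in Appendix A.

### 3.3. Removing the Smoothing

The constants in Lemma 3 diverge as $t\to1$. The next lemma gives a bound that does not.

**Lemma 5.** *If $\limsup k/n<1$, then $0\le\partial_tF_n(t,0,R)\le C$ for all large $n$, uniformly in $0<t<1$ and $0\le R\le1$.*

The proof is in Appendix B. It compensates a perturbation of $A$ by a small motion of $x$ that preserves all $k$ equations $\|A_jx\|^2=s_j$.

Since $\Lambda_n(Q)=F_n(0,Q,0)$, the functions $\Lambda_n$ are convex, nondecreasing and locally equi-Lipschitz on $[0,1)$. Every subsequence therefore has a further subsequence along which $\Lambda_n\to\Lambda$ and $\Phi_n\to\Phi$ locally uniformly. We work along such a subsequence and assume $\limsup k/n<1$.

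Each $\Psi_n$ is nonincreasing, and $\Psi_*(\beta)\to0$ as $\beta\to\infty$. By (6) and (7), there is $q_0<1$ such that $2\Lambda_n'(q)\le\beta-2$ on $[q_0,1)$ for large $n$. For $t,R\le1$, the objective in (11) is then strictly decreasing on that interval. Define the continuous function

$$\mathcal F(t,R)=\max_{0\le q\le q_0}\Big\{\Lambda(tq)+\frac{Rq+q+\log(1-q)}2\Big\}. \tag{12}$$

Put $F_n(1,0,R)=\lim_{t\uparrow1}F_n(t,0,R)$. Lemmas 4 and 5 imply

$$F_n(t,0,R)\to\mathcal F(t,R)\qquad\text{for all }t,R\in[0,1]. \tag{13}$$

### 3.4. Computing the Best Overlap

**Theorem 1.** *In the setting of Section 2, suppose that $\limsup k/n<1$ and $\Phi_n\to\Phi$ pointwise on $[0,1)$. Let $q_-$ and $q_+$ be the smallest and largest maximizers of $\Phi$. Then*

$$q_-\le\liminf\rho_n\le\limsup\rho_n\le q_+.$$

**Proof.** *Upper bound.* Martingale convergence as $t\uparrow1$ gives

$$F_n(1,0,R)-F_n(1,0,0)=\frac12\int_0^R\bar q(1,0,R')\,dR'.$$

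Every estimator based on $A$ satisfies $\mathbb E_*\langle\hat x,x\rangle^2\le\|\mu\|^2+\|\Gamma\|$ at $(1,0,R')$. Average over $R'\in[0,R]$ and use (9) and (13). We obtain

$$\limsup\rho_n\le\frac2R\big[\mathcal F(1,R)-\mathcal F(1,0)\big]\le q_R,$$

where $q_R$ is a maximizer in (12) at $(1,R)$. Every limit point of $q_R$ as $R\downarrow0$ maximizes $\Phi$, so it is at most $q_+$.

*Lower bound.* We may assume $q_->0$. Then $\mathcal F(1,0)>0=\mathcal F(0,0)$. The convex function $\mathcal F(\cdot,0)$ has points of differentiability $t<1$ arbitrarily near $1$ at which its derivative $c^2/2$ is positive. Fix such a $t$, and let $q_t$ be a maximizer in (12) at $(t,0)$.

Let $D$ be the matrix $D_t$ at $(t,0,0)$. Convergence of derivatives of convex functions and Lemma 3(b) show that $\|D\|\to c$ in probability. Take $\hat x$ to be a leading right singular vector of $D$. By (8), this is a randomized estimator based on $A$.

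Fix a small $\eta>0$. By (9), there is $R=R_n\in[\eta,2\eta]$ with $\mathbb E\|\Gamma\|^2\le1/(n\eta)$ at $(t,0,R)$. Below, $\mu,\bar u,D_t$ refer to this point. Convexity in $R$ gives

$$\liminf\mathbb E\|\mu\|^2\ge\frac2\eta\big[\mathcal F(t,\eta)-\mathcal F(t,0)\big]\ge q_t. \tag{14}$$

The martingale property, convexity in $t$, and $0\le\partial_RF_n\le1/2$ give

$$\begin{aligned}
\tfrac12\mathbb E\|D_t-D\|^2&=\partial_tF_n(t,0,R)-\partial_tF_n(t,0,0)\\
&\le\frac{F_n(t+\sqrt\eta,0,0)-F_n(t,0,0)+\eta}{\sqrt\eta}-\partial_tF_n(t,0,0).
\end{aligned}$$

The right side tends to zero when $n\to\infty$ and then $\eta\to0$. By Lemma 3(c), so does $\mathbb E\zeta^2$, where $\zeta=\|D-\bar u\mu^{\mathrm T}\|$.

By the choice of $\hat x$,

$$\|\bar u\|\,|\langle\mu,\hat x\rangle|\ge\|D\|_{\rm op}-\zeta\ge\|\bar u\|\|\mu\|-2\zeta.$$

Also $\|\bar u\|\ge\|D\|-\zeta$, because $\|\mu\|\le1$. Hence, whenever $\zeta<\|D\|$,

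$$|\langle\mu,\hat x\rangle|\ge\|\mu\|-\frac{2\zeta}{\|D\|-\zeta}.$$

Jensen's inequality gives $\rho_n\ge\mathbb E\langle\mu,\hat x\rangle^2$. Letting $n\to\infty$ and then $\eta\to0$, we conclude from (14) that $\liminf\rho_n\ge q_t$. Every limit point of $q_t$ as $t\uparrow1$ maximizes $\Phi$, so it is at least $q_-$. $\square$

### 3.5. Main Result

For $0\le\kappa<1$, define

$$\bar\rho(\delta,\kappa)=\inf\Big\{q\in(0,1):\ \Psi_*\Big(\frac q{1-q}\Big)+\frac\kappa{q^2}\le1\Big\}.$$

The left side of the inequality decreases strictly in $q$, with limit $\kappa$ at $q=1$. Thus $\bar\rho<1$, it solves (3) when $\kappa>0$, and $\bar\rho(\delta,0)=\rho_*$.

**Theorem 2 (Main result).** *Consider the noiseless real Gaussian model of Section 2.*

*(i) Every sequence of groupings with $\limsup k/n\le\kappa<1$ satisfies*

$$\limsup\rho_n\le\bar\rho(\delta,\kappa).$$

*In particular, $k=o(n)$ implies $\limsup\rho_n\le\rho_*$.*

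*(ii) Let $\delta>1/2$ and $0<\kappa<\min(1,\delta)$. Define $\tau$ by $\delta\Pr(|Z|>\tau)=\kappa$. The grouping of Algorithm 1 satisfies*

$$\liminf\rho_n\ge\bar\rho(\delta,\kappa'),\qquad \kappa'=\kappa\Big(1-\frac6{\beta_*\tau^2}\Big)_+.$$

*(iii) Every grouping with $k\ge n$ has $\rho_n=1$.*

**Proof.** For (i) and (ii), it suffices to consider subsequences along which $\Phi_n\to\Phi$. The derivatives $\Phi_n'$ are locally uniformly bounded, so Fatou's lemma applies to them in both directions.

(i) By (6) and (7), $\limsup\Phi_n'(q)<0$ for $q>\bar\rho(\delta,\kappa)$. Thus $\Phi$ is strictly decreasing there, and Theorem 1 applies.

(ii) The pooled magnitudes are at most $\tau+o(1)$, and their groups are consecutive. Summing the ranges of the groups gives

$$\sum_j\sum_{i\in\mathcal I_j}|b_i^2-h_j|=O(\sqrt n).$$

Since $f_\beta$ is Lipschitz for fixed $\beta>0$, we get $\Psi_n(\beta)\to\Psi_*(\beta)$.

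The isolated magnitudes are at least $\tau-o(1)$. Lemma 1 therefore gives $\liminf\Theta_n(\beta)\ge\kappa'$ for $\beta\ge\beta_*$. For $\beta<\beta_*$, we have $\Psi_*(\beta)>1$ and $\Theta_n\ge0$. By (7), $\Phi$ is strictly increasing on $[0,\bar\rho(\delta,\kappa')]$. Theorem 1 applies again.

(iii) This is the usual dimension count. Fix $x$ and $z$ in (5). For a unit vector $x'\ne\pm x$, the equation $x'^{\mathrm T}M_jx'=s_j$ is a nontrivial polynomial condition on $G_j$. The semialgebraic set of pairs $(G,x')$ satisfying all $k$ equations has dimension at most $\dim G+n-1-k<\dim G$. Its projection to the space of $G$ is a null set. Hence $\pm x$ are almost surely the only unit solutions. $\square$

Let $\rho(\delta,\kappa)$ be the supremum of $\limsup\rho_n$ over groupings with $\limsup k/n\le\kappa$.

**Corollary 1.** *For fixed $\delta>1/2$ and $\kappa\downarrow0$,*

$$\rho(\delta,\kappa)=\rho_*+\frac{\kappa}{\beta_*^2|\Psi_*'(\beta_*)|}+O\Big(\frac\kappa{\log(1/\kappa)}\Big). \tag{15}$$

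*For fixed $\kappa\in(0,1)$ and $\delta\to\infty$,*

$$1-\rho(\delta,\kappa)\sim\frac{2(1-\kappa)^2}{\pi\delta^2}. \tag{16}$$

*The grouping of Algorithm 1 attains both expansions.*

**Proof.** The implicit function theorem applied to (3) gives

$$\bar\rho(\delta,\kappa)=\rho_*+\frac{\kappa}{\beta_*^2|\Psi_*'(\beta_*)|}+O(\kappa^2).$$

Since $\tau^2\sim2\log(1/\kappa)$, Theorem 2 yields (15).

For (16), let $\varphi$ be the standard normal density. Dominated convergence as $\beta\to\infty$ gives

$$\sqrt\beta\,\mathbb Ef_\beta(Z^2)=\int_{\mathbb R}\frac{(y^2/\beta-1)^2\varphi(y/\sqrt\beta)}{1+y^2}\,dy\to\sqrt{\frac\pi2}.$$

Thus the solution of (3) has $\beta\sim\pi\delta^2/(2(1-\kappa)^2)$. As $\delta\to\infty$, both $\beta_*$ and $\tau$ diverge. Hence $\kappa'\to\kappa$, and the two bounds in Theorem 2 have the same leading error. $\square$

## 4. Comparison with Spectral Initializations

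The comparisons in this section are analytic. For a fixed number of groups, Theorem 1 reduces to an algebraic equation.

**Corollary 2.** *Suppose that $k$ is fixed, $r_j/m\to p_j>0$ and $h_j\to\bar h_j$. Then $\rho_n\to\beta_0/(1+\beta_0)$, where*

$$\beta_0=\inf\Big\{\beta>0:\ \delta\sum_jp_jf_\beta(\bar h_j)\le1\Big\}. \tag{17}$$

*Suppose also that the groups are defined by fixed intervals of magnitudes, that $\beta_0>0$, and that some $\bar h_j>1$. Then the overlap of the leading eigenvector of $\sum_j(1-1/\bar h_j)M_j$ converges to this value in probability over the measurements.*

**Proof.** Typicality gives $\bar h_j>0$, so the sum in (17) is strictly decreasing or identically zero. Since $\Theta_n\to0$, equation (7) shows that $\Phi$ has the unique maximizer $\beta_0/(1+\beta_0)$.

For the second assertion, we use the result of [4,5] in the form given in [6, Theorem 2 and Remark 4]. Let $\mathcal T=\mathcal T(|Z|)$ be bounded with positive supremum. Let $\lambda>\sup\mathcal T$, and put $c=\mathcal T/(\lambda-\mathcal T)$. If

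$$\delta\,\mathbb E[c(Z^2-1)]=1\qquad\text{and}\qquad U:=\delta^{-1}-\mathbb Ec^2>0,$$

then the overlap of the leading eigenvector tends to $U/(U+\mathbb E[Z^2c^2])$.

Take $\mathcal T=1-1/\bar h_j$ on interval $j$ and zero elsewhere, with $\lambda=1+\beta_0$. Then $c=(\bar h_j-1)/(1+\beta_0\bar h_j)$ on interval $j$. The first condition is equality in (17). It implies $U=\beta_0\mathbb E[Z^2c^2]>0$, so the overlap tends to $\beta_0/(1+\beta_0)$. $\square$

The method of [3] uses a low group of size $T_1$ and a high group of size $T_2$, with mean squared magnitudes $H_1<1<H_2$. In our normalization it takes the bottom eigenvector of $M_1/T_1-\alpha M_2/T_2$, with $\alpha=H_1/H_2$. For groups defined by fixed thresholds, with $\beta_0>0$, Corollary 2 shows that this form is asymptotically optimal among all uses of the two matrices when $\alpha$ is the limit of

$$\frac{H_1}{H_2}\cdot\frac{T_2(H_2-1)}{T_1(1-H_1)}.$$

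Table 1 compares several budgets. For its first two rows, set $T_1=\lambda n$ and use

$$H_1\sim\frac{\pi\lambda^2}{6\delta^2},\qquad H_2\sim2\log\delta.$$

For the sizes $T_1=n$ and $T_2=0.3n$ used in the experiments of [3], equation (17) gives $\beta_0^2\sim0.3H_2/H_1$. For one group with $T_1=2n$, it gives $\beta_0\sim1/H_1$. The last two rows come from the proof of Corollary 1.

**Table 1.** One minus the overlap, as $n\to\infty$ and then $\delta\to\infty$.

| Data and estimator | Asymptotic error |
|---|---|
| Two matrices, $T_1=n$, $T_2=0.3n$; best estimator | $\sqrt{\pi/3.6}\,/(\delta\sqrt{\log\delta})$ |
| One matrix, $T_1=2n$; best estimator | $2\pi/(3\delta^2)$ |
| Optimal spectral method [6]; also a lower bound for any $o(n)$ matrices | $2/(\pi\delta^2)$ |
| $\kappa n$ matrices, $0<\kappa<1$; best grouping and estimator | $2(1-\kappa)^2/(\pi\delta^2)$ |

## 5. Conclusions

For noiseless real Gaussian measurements with $m/n\to\delta$, an asymptotic improvement on the optimal spectral initializer requires linearly many Gram matrices. When $\delta>1/2$, every positive linear budget gives an improvement. For a small budget, or for large $\delta$, it is optimal to leading order to isolate the most correlated measurements and pool the others.

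We have not determined the best grouping for every pair $(\delta,\kappa)$, or whether a polynomial-time estimator attains (15) and (16). Complex measurements are also left open.

## Appendix A. Proof of Lemma 4

At $t=0$ the observations separate, so $F_n(0,Q,R)=\Lambda_n(Q)+\chi_n(R)$, where

$$2\chi_n'(R)=1-\frac{e_n(nR)}{nR}.$$

By Lemma 1 and bounded convergence, $\chi_n\to\chi$ locally uniformly, with $\chi(R)=\frac12(R-\log(1+R))$. We will use

$$\min_{R'\ge0}\Big\{\chi(R')-\frac{R'q}2\Big\}=\frac{q+\log(1-q)}2, \tag{A1}$$

where the minimum is attained at $R'=q/(1-q)$.

Put $\mathcal E=\mathbb E\|D_t\|^2-\bar q\,\mathbb E\|\bar u\|^2$. Lemma 3(c) and the bound $\mathbb E\|u\|^4\le C$ give

$$|\mathcal E|\le C(\mathbb E\|\Gamma\|^2)^{1/4}+C\big(\mathbb E\big|\|\mu\|^2-\bar q\big|\big)^{1/2}.$$

Apply Lemma 3(b) with $a=R$ and $\varepsilon=n^{-1/4}$. The integral over $R$ of $\partial_RF_n(R+\varepsilon)-\partial_RF_n(R)$ is at most $\varepsilon/2$. Together with (9), this shows that for each $R_0$,

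$$\int_0^{R_0}|\mathcal E|\,dR\to0, \tag{A2}$$

uniformly when $\Delta$ is bounded away from zero.

**The interpolation.** Fix $K\ge\sup_n2\Lambda_n'(t)$ and $0<\eta<(1-t)/4$. Let $\omega:[0,1]\to[0,K]$ be smooth and nondecreasing. For $\epsilon\in[\eta,2\eta]^2$ and $0\le\sigma\le1$, solve

$$\frac{dQ}{d\sigma}=t\bar q,\qquad \frac{d\tilde R}{d\sigma}=\omega(\bar q),\qquad (Q(0),\tilde R(0))=(\epsilon_1,R+\epsilon_2),$$

where $\bar q$ is evaluated at $(t(1-\sigma),Q,\tilde R)$. The prior is compactly supported, so the vector field is smooth in $Q,\tilde R>0$ and continuous in $\sigma$. Along the path, $\Delta\ge(1-t)/2$ and

$$\frac{dF_n}{d\sigma}=-\frac t2\mathcal E+\frac12\omega(\bar q)\bar q.$$

The divergence of the vector field is $t\partial_Q\bar q+\omega'(\bar q)\partial_R\bar q$, which is nonnegative by Lemma 3(a). By Liouville's formula, the injective map $\epsilon\mapsto(Q(\sigma),\tilde R(\sigma))$ has Jacobian at least one. Thus (A2) allows us to choose $\epsilon$ with $\int_0^1|\mathcal E|\,d\sigma=o(1)$.

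Integrating along this path and using the derivative bounds in Lemma 3(a), we get

$$F_n(t,0,R)=\Lambda_n\Big(t\int_0^1\bar q\Big)+\chi\Big(R+\int_0^1\omega(\bar q)\Big)-\frac12\int_0^1\omega(\bar q)\bar q+O(\eta)+o(1). \tag{A3}$$

The errors are uniform over the permitted $\omega$.

**Lower bound.** Given $q\in[0,1)$, take the constant function $\omega=2t\Lambda_n'(tq)$. By convexity, $p\mapsto\Lambda_n(tp)-\omega p/2$ is minimized at $q$. The main term of (A3) is therefore at least

$$\Lambda_n(tq)+\chi(R+\omega)-\frac{\omega q}2.$$

By (A1), this is at least the objective in (11) at $q$.

**Upper bound.** By Jensen's inequality, the main term of (A3) is at most

$$\max_{0\le q\le1}\Big\{\Lambda_n(tq)+\chi(R+\omega(q))-\frac{\omega(q)q}2\Big\}. \tag{A4}$$

Take $\omega(q)$ to be $q/(1-q)-R$ clipped to $[0,K]$. This choice is allowed by uniform approximation with smooth nondecreasing functions.

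Where no clipping occurs, (A1) shows that the objective in (A4) equals the objective in (11). To the left of that interval it is nondecreasing. To the right it is nonincreasing, by the choice of $K$. Hence (A4) is at most the supremum in (11).

Letting $n\to\infty$ and then $\eta\to0$ completes the proof. $\square$

## Appendix B. Proof of Lemma 5

Write $Y=Y_R$. We will construct a random matrix $S$ such that

$$\mathbb E\|S\|^2\le Cn,\qquad \mathbb E[Af-\nabla_Af]=\mathbb E[Sf] \tag{A5}$$

for every smooth compactly supported scalar function $f(A,Y)$.

This implies the lemma. For a test function $f=f(B_t,Y)$, apply (A5) in $A$ and Gaussian integration by parts in $G'$, using (8). We obtain

$$\mathbb E[f\nabla_B\log L]=\mathbb E[B_tf/t-\nabla_Bf]=\mathbb E[Sf].$$

Thus $\sqrt nD_t=\mathbb E[S\mid B_t,Y]$, and $\partial_tF_n\le\mathbb E\|S\|^2/(2n)$.

### Appendix B.1. Groups with Small Magnitudes

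Among all rows in groups with $h_j<\varepsilon$, at least half have $b_i^2<2\varepsilon$. By typicality, a small fixed $\varepsilon$ makes the number of these rows an arbitrarily small fraction of $n$ for large $n$.

Replace each such group by $r_j$ singleton groups, each with squared magnitude $h_j$. Let $A'$ be the resulting matrix of the form (5). Let $O$ be an independent block-diagonal Haar rotation on the original groups. Then $(OA',Y)$ has the law of $(A,Y)$. If $S'$ satisfies (A5) for $A'$, then $OS'$ satisfies it for $OA'$.

We may therefore assume, for some $\kappa_1<1$, that

$$k\le\kappa_1n,\qquad \sum_j\frac{(r_j-1)^2}{s_j}\le\frac m\varepsilon\le Cn. \tag{A6}$$

### Appendix B.2. Integration by Parts

We use the lifting of vector fields familiar from Malliavin calculus. Let $x$ range over $\mathbb R^n$. Take the product of standard Gaussian measure in $A$, Lebesgue measure in $x$ and $\mathcal N(0,RI)$ in $Y$, with weight $e^{\sqrt n\langle Y,x\rangle}$. Put

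$$\phi_0=\|x\|,\qquad \phi_j=\|A_jx\|\quad(1\le j\le k).$$

Conditioning this measure on $\phi=(1,\sqrt{s_1},\dots,\sqrt{s_k})$ gives our model.

Let $N$ have columns $\nabla_x\phi_0,\dots,\nabla_x\phi_k$. Let $d_0,\dots,d_k$ be the columns of $N(N^{\mathrm T}N)^{-1}$, and let $P$ be the projection onto the orthogonal complement of their span. Put $\hat z_j=A_jx/\|A_jx\|$.

Fix a matrix $U$ with row blocks $U_j$. Consider the vector field with $A$-component $fU$ and $x$-component

$$X=-f\sum_{j=1}^k\langle\hat z_j,U_jx\rangle d_j.$$

It annihilates every $\phi_j$. We claim that its weighted divergence has mean zero on our level set:

$$\mathbb E\big[\langle\nabla_Af-Af,U\rangle+\operatorname{div}_xX+\sqrt n\langle Y,X\rangle\big]=0. \tag{A7}$$

To justify this, put $\mathsf d=\det(N^{\mathrm T}N)$ and multiply the field by $\mathsf d^2/(\mathsf d^2+\epsilon)$. The modified field is smooth wherever all $\phi_j>0$. Its weighted divergence integrates to zero against every smooth function of $\phi$ with compact support in $(0,\infty)^{k+1}$. The conditional expectation of this divergence is continuous in the level, by the representation (5) with rescaled radii. It therefore vanishes at every level.

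On our level set,

$$\nabla_x\phi_0=x,\qquad \nabla_x\phi_j=\sqrt{s_j}\,x+g_j,$$

where the $g_j=(I-xx^{\mathrm T})G_j^{\mathrm T}\hat z_j$ are, given $x$, independent standard Gaussian vectors in $x^\perp$. Write $g=[g_1,\dots,g_k]$. Then $\mathsf d=\det(g^{\mathrm T}g)$ is distributed as a product of independent chi-squared variables with $n-1,\dots,n-k$ degrees of freedom. Hence $\mathbb E\mathsf d^{-2}<\infty$ for $n-k>4$.

For fixed $n$, $f$ and $U$, the modified divergences are bounded by a constant times $1+\mathsf d^{-2}$, uniformly in $\epsilon$. Dominated convergence proves (A7).

Now set $J_j=(I-\hat z_j\hat z_j^{\mathrm T})A_j$. On the level set, the Hessians of the constraints are

$$\mathsf H_0=I-xx^{\mathrm T},\qquad \mathsf H_j=s_j^{-1/2}J_j^{\mathrm T}J_j.$$

Differentiating $N(N^{\mathrm T}N)^{-1}$ in a direction $v$ gives

$$\partial_vd_j=\sum_{l=0}^k\big[\langle d_l,d_j\rangle P\mathsf H_lv-\langle\mathsf H_lv,d_j\rangle d_l\big].$$

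Taking the trace,

$$\operatorname{div}_xd_j=\langle w,d_j\rangle,\qquad w=\sum_{l=0}^k\big[\operatorname{tr}(P\mathsf H_l)d_l-\mathsf H_ld_l\big].$$

Also $\partial_v\hat z_j=s_j^{-1/2}J_jv$. Thus (A7) is the identity in (A5), with row blocks

$$S_j=-\hat z_jd_j^{\mathrm T}-s_j^{-1/2}J_jd_jx^{\mathrm T}-\langle w+\sqrt nY,d_j\rangle\hat z_jx^{\mathrm T}. \tag{A8}$$

### Appendix B.3. The Bound of $S$

In this part, $O(\cdot)$ denotes a bound in every fixed $L^p$ norm for large $n$. Products are bounded by Hölder's inequality. We have

$$[d_1,\dots,d_k]=g(g^{\mathrm T}g)^{-1},\qquad d_0=x-\sum_{j\ge1}\sqrt{s_j}\,d_j.$$

Let $\nu=\|g(g^{\mathrm T}g)^{-1}\|_{\rm op}$. The Gaussian pseudoinverse bound [18, Proposition 10.4] gives, for $y\ge1$ and $n-1-k\ge4$,

$$\Pr\Big(\nu\ge\frac{e\sqrt n}{n-k}\,y\Big)\le y^{-(n-1-k)}.$$

By (A6), $\nu=O(n^{-1/2})$. Since $\sum s_j\le Cn$, it follows that $\|d_0\|=O(1)$.

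The variable $\|J_j\|^2$ is chi-squared with $(r_j-1)(n-1)$ degrees of freedom. Minkowski's inequality and (A6) give

$$\sum_j\frac{\|J_j\|^2}{s_j}=O(n^2),\qquad \sum_j\frac{\|J_j\|^4}{s_j}=O(n^3).$$

The matrix obtained by stacking the $J_j$ has operator norm at most $\|G\|_{\rm op}=O(\sqrt n)$. Consequently,

$$\Big\|\sum_{l\ge1}\operatorname{tr}(P\mathsf H_l)d_l\Big\|^2\le\nu^2\sum_l\frac{\|J_l\|^4}{s_l}=O(n^2),$$

$$\Big\|\sum_{l\ge1}\mathsf H_ld_l\Big\|^2\le\|G\|_{\rm op}^2\,\nu^2\sum_l\frac{\|J_l\|^2}{s_l}=O(n^2).$$

The term $l=0$ in $w$ has norm $O(n)$, so $\|w\|=O(n)$. Also $\|\sqrt nY\|=O(n)$ uniformly for $R\le1$. Substitution in (A8) yields

$$\|S\|^2\le3\nu^2\Big(k+\sum_j\frac{\|J_j\|^2}{s_j}+\|w+\sqrt nY\|^2\Big)=O(n).$$

This proves (A5) and the lemma. $\square$
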